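# ONLINE CLUSTERING OF BANDITS WITHOUT REWARD EQUIVALENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online clustering of bandits lets similar users learn from one another. Its guarantees typically require the users of a cluster to have equal preference vectors, or equal expected rewards on all available arms. We group users whenever they share an *optimal arm*, and otherwise leave their preferences unrestricted. Consider $N$ users, $C$ such decision clusters with margin $\Gamma\ge0$, and a fixed arm set in $\mathbb R^d$. We show that the minimax regret over $T$ rounds is

$$d\sqrt{CT}+\min\{\sqrt{dNT},\ Nd/\Gamma\}$$

up to logarithmic factors and a factor $N^{o(1)}$. The known-partition rate $d\sqrt{CT}$ therefore remains attainable as the leading term when no two users have the same rewards, and our algorithm attains it under arbitrary arrivals. The lower bound on the second term needs only two clusters and uniform arrivals. It shows that without a margin, collaboration gains almost nothing over learning each user separately. We also prove that $\exp(d^{\Omega(1)})$ users with polylogarithmically many clusters can still force regret $d^{1/4-\kappa}\sqrt{NT}$, for any $\kappa>0$.

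## 1 INTRODUCTION

In a linear bandit, the mean reward of an arm is linear in a known feature vector (Abbasi-Yadkori et al., 2011). A service with many users faces one such problem per user, and solving these problems separately is expensive. Online clustering of bandits (Gentile et al., 2014) assumes that the users fall into a few unknown groups and aims for the regret of a learner who knows the groups.

The usefulness of this theory depends on what it asks of a group. The classical requirement is a common preference vector. Anonymous (2026) observed that this is more than decision making needs, and introduced *observable clusters*, whose members agree on the expected reward of every available arm. With $C_{\rm obs}$ such clusters, their algorithm `TRIBE` has leading regret term $\widetilde{\mathcal O}(d\sqrt{C_{\rm obs}T})$ on any fixed arm set.

Their reasoning leads one step further. Two users who like the same item best need the same recommendation, even if they disagree about all other items. Sharing an optimal arm is the weakest requirement under which a group can be served by a single decision. We call the resulting groups *decision clusters*. There can be two decision clusters and $N$ observable ones, with preference vectors that span $\mathbb R^d$, so neither equality tests nor low-rank methods apply.

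With $C$ decision clusters, either half of the hidden structure makes the problem easy. A learner who knows the partition has regret $\widetilde{\mathcal O}(d\sqrt{CT})$. A learner who knows the $C$ optimal arms has regret $\mathcal O(\sqrt{CNT})$. We ask what is possible when neither is known. Our contributions are as follows.

- **Learning decision clusters.** Our algorithm `MENU` has regret $\widetilde{\mathcal O}(d\sqrt{CT}+\min\{\sqrt{dNT},Nd/\Gamma\})$ on every fixed arm set, under arbitrary adaptive arrivals. The margin $\Gamma$ involves only the $C$ optimal arms. The bound follows from an oracle inequality that holds for every population (see Section 5.1).
- **A nearly matching lower bound.** With two clusters and uniform arrivals, every learner has regret $N^{-o(1)}\min\{\sqrt{dNT},Nd/\Gamma\}$ on an arm set of polynomial size. On that arm set, independent learners already achieve $\widetilde{\mathcal O}(\sqrt{dNT})$ (see Section 5.2).
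- **A barrier for exponentially large populations.** One might expect a large population to reveal its few optimal arms, after which the cost per user would not depend on $d$. We prove that this fails even with $\exp(d^{\Omega(1)})$ users (see Section 5.2).
- **An efficient variant.** Given a positive lower bound on the margin, regret $\widetilde{\mathcal O}(\sqrt{dCT\log K}+Nd\log K/\Gamma)$ is attainable with $K$ arms in $\mathcal O(Kd^2)$ time per round (see Section 5.3).

## 2 Related Work

Most analyses recover clusters of equal parameters under feature diversity (Gentile et al., 2014; Li et al., 2025). Gentile et al. (2017) and Anonymous (2026) compare expected rewards instead. For $K$ arms without features and equal rewards within clusters, Lee et al. (2023) and Lu & Zhang (2026) obtain regret with additive dependence on $N$ and $K$. The latter reach the optimal rate $\widetilde{\mathcal O}(\sqrt{C(N+K)T})$. When all parameters lie in a $C$-dimensional subspace, Hu et al. (2021) obtain $\widetilde{\mathcal O}(d\sqrt{CT}+\sqrt{dCNT})$ for users served in parallel. Yang et al. (2022) remove $d$ from the second term under further conditions. Decision clusters have none of these structures.

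The closest model is that of Azizi et al. (2022), who study a sequence of $K$-armed tasks with a small set of optimal arms. Their bounds have a leading per-task cost free of $K$ and an additional term polynomial in $K$. In a single bandit, linear features replace polynomial dependence on $K$ by dependence on $d\log K$. Our lower bounds show that this replacement is impossible for users who share only optimal arms. Carlsson et al. (2026) let users share an order on the arms, with the possible orders known in advance.

Our basic subroutine combines specialists (Freund et al., 1997) with optimistically biased exponential weights for linear bandits (Auer et al., 2002; Bartlett et al., 2008). Competing with a small pool of experts across tasks was studied under full information by Abernethy et al. (2007) and Koolen et al. (2012). The latter use specialists that are awake on subsets of tasks. We use such specialists to bound the number of poorly explored users.

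Our lower bounds adapt the hidden-direction distributions of Diakonikolas et al. (2017), including their use of Legendre corrections and Gaussian quadrature. Their setting is statistical queries. Here the obstacle is information-theoretic, and it is measured by moment matching as in Cai & Low (2011).

## 3 Preliminaries

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$ and use natural logarithms. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Inverses of design matrices are taken on the span of the arms. The symbol $\mathcal O$ hides absolute constants, and $\widetilde{\mathcal O}$ also hides powers of $\log(NCT)$.

### 3.2 Problem Formulation

The learner knows the horizon $T$ and a set $\mathcal A\subset\mathbb R^d$ of $K$ arms, where $K$ is finite but arbitrary. User $i\in[N]$ has an unknown vector $\theta_i$. Mean rewards and gaps are

$$r_i(x)=x^\top\theta_i,\qquad \Delta_i(x)=\max_{x'\in\mathcal A}r_i(x')-r_i(x).$$

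In round $t$, a user $u_t$ arrives, and the learner selects $x_t\in\mathcal A$ and observes $y_t=r_{u_t}(x_t)+\epsilon_t$. The choice of $u_t$ may depend arbitrarily on the past. The regret is $\mathrm{Reg}(T)=\sum_{t\le T}\Delta_{u_t}(x_t)$.

**Assumption 1** (Noise). *Given the past, $u_t$ and $x_t$, the noise $\epsilon_t$ is 1-sub-Gaussian.*

**Assumption 2** (Scale). *$|r_i(x)|\le1$ for all $i\in[N]$ and $x\in\mathcal A$.*

A *menu* is a nonempty set $M\subseteq\mathcal A$, and we write $\Delta_i(M)=\min_{x\in M}\Delta_i(x)$.

**Definition 1** (Decision clusters). A menu $M$ is *covering* if $\Delta_i(M)=0$ for all $i$. Assigning each user to an optimal arm in $M$ partitions the users into *decision clusters*. The smallest size of a covering menu is $C_{\rm dec}$.

Users in an observable cluster have the same optimal arms, so $C_{\rm dec}\le C_{\rm obs}$.

**Definition 2** (Margin). The margin of a covering menu $M$ is the minimum over $i$ of the second smallest entry of $(\Delta_i(x))_{x\in M}$. It is $2$ when $|M|=1$.

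The margin is positive whenever optimal arms are unique. Arms outside the menu may be arbitrarily close to optimal.

Let $\mathcal P(C,\Gamma)$ be the class of populations that satisfy Assumption 2 and have a covering menu of size at most $C$ and margin at least $\Gamma$. The minimax regret is

$$\mathcal R^\star(N,d,C,\Gamma,T)=\sup_{\mathcal A}\ \inf_{\text{learner}}\ \sup_{\mathcal P(C,\Gamma)}\mathbb E[\mathrm{Reg}(T)],$$

where arrivals are IID uniform and the noise is IID standard Gaussian. Our upper bounds need neither of these last two conditions.

## 4 Algorithm

`MENU` competes with all menus at once and never estimates the partition. Its building block, `Sleep`, maintains weights on a finite set of *specialists*. In each round a specialist either sleeps or recommends an arm, and at least one is awake.

By Kiefer & Wolfowitz (1960), there is a distribution $q_G$ on $\mathcal A$ whose second-moment matrix $\Sigma_G$ satisfies $x^\top\Sigma_G^{-1}x\le d$ for all arms.

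**Algorithm 1** `Sleep`

*Input:* a rate $\eta\le1/(8d)$ and a prior $(\pi_j)$, which gives the initial weights. In each round passed to it:

1. Let $p_t$ be the law of the recommendation of an awake specialist drawn in proportion to its weight.
2. Draw $x_t$ from $q_t=(1-\eta d)p_t+\eta d\,q_G$ and observe $y_t$.
3. With $\Sigma_t=\sum_xq_t(x)xx^\top$, set
$$\hat r_t(x)=x^\top\Sigma_t^{-1}x_ty_t,\qquad s_t(x)=x^\top\Sigma_t^{-1}x,\qquad g_t(x)=\eta\hat r_t(x)+4\eta^2s_t(x).$$
4. Multiply the weight of each awake specialist that recommends $x$ by $e^{g_t(x)}/Z_t$, where $Z_t=\sum_xp_t(x)e^{g_t(x)}$.

Write $\bar r_t=\sum_xq_t(x)r_{u_t}(x)$. Let $\mathcal T_j$ be the rounds passed to `Sleep` in which $j$ is awake, and let $x_{j,t}$ be its recommendation. Both may depend on the past and on $u_t$.

**Lemma 1** (Regret and variance on awake rounds). *With probability at least $1-2\delta$, every specialist $j$ satisfies*

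$$\sum_{t\in\mathcal T_j}\big[r_{u_t}(x_{j,t})-\bar r_t+\eta s_t(x_{j,t})\big]\le80\eta d\,|\mathcal T_j|+\frac3\eta\log\frac1{\delta\pi_j}.$$

**Specialists and calibration.** `MENU` receives a menu size $C$ and a resolution $\gamma\in(0,2]$. Set $\ell=\log(3NCT)$, $H=C\log K+\ell$, and

$$\eta_1=\frac{\gamma}{520d},\qquad n=\Big\lceil\frac{\ell}{\eta_1^2d}\Big\rceil,\qquad \eta_2=\min\Big\{\frac1{8d},\sqrt{\frac H{dT}}\Big\}.$$

A specialist is a pair $(M,f)$ with $M\in\mathcal A^C$ and $f:[N]\to\{0,\dots,C\}$. Smaller menus are represented by repeating arms. Under the prior, $M$ is uniform. Independently, each $f(i)$ equals $0$ with probability $N/(N+1)$ and is otherwise uniform on $[C]$. If $f$ has $|f|$ nonzero values, then

$$\log(T/\pi_{M,f})\le H+|f|\,\ell.\tag{1}$$

**Algorithm 2** `MENU`

Maintain two copies of `Sleep` with this prior. When user $i$ arrives:

1. *Warm-up.* Pass the first $n$ visits of $i$ to the first copy, which has rate $\eta_1$. There $(M,f)$ sleeps if $f(i)=0$ and otherwise recommends $M_{f(i)}$.
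2. *Scores.* After the $n$th visit, let $L_i(x)$ be the average of $\hat r_t(x)-3\eta_1s_t(x)$ over these visits.
3. *Main stage.* Pass later visits to the second copy, which has rate $\eta_2$. There $(M,f)$ is always awake. It recommends $\arg\max_{x\in M}L_i(x)$ if $f(i)=0$, and $M_{f(i)}$ otherwise.

The warm-up length does not depend on $K$, so it may be far too short to estimate all arms for one user. It nevertheless suffices to choose within any fixed menu, apart from a few exceptional users.

**Lemma 2** (Few exceptions). *Fix a menu $M$ with $|M|\le C$. With probability at least $1-3/T$, all but at most $H/\ell$ of the users who finish the warm-up satisfy*

$$\Delta_i\big(\arg\max\nolimits_{x\in M}L_i(x)\big)<\gamma+7\Delta_i(M).$$

The map $f$ can list these exceptions at cost $H$ in Eq. (1). The main stage therefore pays $2H$ in total to describe a good policy, in place of a cost linear in $N$.

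## 5 Main Results

### 5.1 Regret Analysis

**Theorem 1** (Oracle inequality). *Under Assumptions 1 and 2, for any arrivals and any menu $M$ with $|M|\le C$, `MENU` satisfies*

$$\mathbb E[\mathrm{Reg}(T)]\le\mathcal O\Big(\sqrt{dHT}+\frac{d(H+N\ell)}\gamma\Big)+\mathbb E\sum_{t=1}^T\omega_{u_t},$$

*where $\omega_i=\max\{\Delta_i(x):x\in M,\ \Delta_i(x)<\gamma+7\Delta_i(M)\}$.*

The theorem assumes no cluster structure, and $\omega_i\le\gamma+7\Delta_i(M)$ always holds. If $M$ is covering with margin at least $\gamma$, then every $\omega_i$ is zero.

**Corollary 1** (Decision clusters). *Let the population belong to $\mathcal P(C,\Gamma)$.*

*(i) Given $\Gamma\ge0$, a suitable $\gamma$ yields*

$$\mathbb E[\mathrm{Reg}(T)]=\mathcal O\Big(\sqrt{dHT}+\min\big\{\sqrt{dNT\ell},\ Nd\ell/\Gamma\big\}\Big).$$

*By running `MENU` on a subset of the arms, $\log K$ can be replaced by $d\log(41T)$ in $H$.*

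*(ii) If $\Gamma>0$ is unknown, a choice of $\gamma$ that does not depend on $\Gamma$ yields*

$$\mathbb E[\mathrm{Reg}(T)]=\mathcal O\Big(\sqrt{dHT}+\frac{d(H+N\ell)^2}{H\,\Gamma}\Big).$$

Compared with Theorem 2 of Anonymous (2026), the leading term counts decision clusters, the other term grows only polylogarithmically in $T$, and no arrival probability appears. On the other hand, `MENU` needs the bound $C$ as input, which `TRIBE` does not. The margin is also not comparable in general with their cluster gap.

### 5.2 Lower Bounds

**Theorem 2** (Minimax lower bound). *There is an absolute constant $c$ such that the following holds whenever $2\le C\le N$, $d\ge c\log N$ and $0\le\Gamma\le1/3$.*

*(i) If $T\ge Cd^2$, then $\mathcal R^\star\ge d\sqrt{CT}/c$.*

*(ii) If $N\ge d$ and $T\ge9Nd$, then already with two clusters and at most $N^3+1$ arms,*

$$\mathcal R^\star\ge e^{-c\sqrt{\log N\log\log N}}\,\min\{\sqrt{dNT},\ Nd/\Gamma\}.$$

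Part (i) is a standard hypercube argument, and part (ii) is the new statement. When $N<d$, the bound in (i) dominates $\sqrt{dNT}$. Combining the theorem with Corollary 1 therefore gives the rate.

**Corollary 2** (Minimax regret). *Under the standing conditions of Theorem 2, for $T\ge\max\{Cd^2,9Nd\}$,*

$$\mathcal R^\star(N,d,C,\Gamma,T)\asymp d\sqrt{CT}+\min\{\sqrt{dNT},\ Nd/\Gamma\}$$

*up to logarithmic factors and the factor $N^{o(1)}$ in Theorem 2(ii).*

In the hard instance, most users prefer a safe arm and the others prefer one hidden arm. Preferences are Gaussian except along the hidden arm, where their law has the same first $p$ moments as a Gaussian. Unless the learner concentrates on that very arm, each user provides only a weak observation along its direction. The distinguishing power of such an observation decays exponentially in $p$.

When $N$ is polynomial in $d$, part (ii) gives $d^{1/2-o(1)}\sqrt{NT}$. It says nothing once $\log N$ exceeds $\log^2d$. A different construction shows that the dependence on dimension persists much longer.

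**Theorem 3** (Exponentially many users). *For every $\kappa\in(0,1/4)$ there are $a_1,a_2,d_0>0$ with the following property. If $d\ge d_0$, $d\le N\le\exp(d^{a_1})$, $C\ge(\log N)^{a_2}$ and $T\ge Nd$, then*

$$\mathcal R^\star(N,d,C,0,T)\ge d^{1/4-\kappa}\sqrt{NT}.$$

*The hard arm set has at most $N^4$ arms.*

For example, no algorithm has a guarantee of the form

$$\mathrm{poly}\big(C,\log(NKT)\big)\Big(\sqrt{NT}+e^{d^{o(1)}}N^{0.49}\sqrt T\Big).$$

Thus the regret of a learner who knows the menu cannot be approached even after a subexponential expenditure on finding it.

### 5.3 Computational Analysis

`MENU` enumerates menus and is not efficient. Given a lower bound on the margin, one specialist per arm suffices, at the price of a factor $\log K$ in the per-user term. After a private warm-up, each user keeps a shortlist of nearly optimal arms. An arm is then awake exactly for the users who shortlisted it.

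**Theorem 4** (Efficient variant). *Let $\ell'=\log(3NKT)$. Given $C$ and $\gamma\in(0,\Gamma]$, there is an algorithm that satisfies*

$$\mathbb E[\mathrm{Reg}(T)]=\mathcal O\big(\sqrt{dCT\ell'}+Nd\ell'/\gamma\big)$$

*on $\mathcal P(C,\Gamma)$ under Assumption 1 and any arrivals. After one-time preprocessing of $\mathcal A$, it uses $\mathcal O(Kd^2)$ operations per round.*

## 6 Conclusion

The known-partition leading term survives when users share nothing but an optimal arm. Reaching that regime costs each user almost as much as learning alone, and exponentially large populations do not remove the dependence on dimension. Three questions remain open. We have not removed the factor $N^{o(1)}$ from Corollary 2. For exponentially many users, we place the exponent of $d$ only between $1/4$ and $1/2$. Finally, our algorithms need an upper bound on the number of clusters.

## A Proofs of the Upper Bounds

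### A.1 Proof of Lemma 1

Let $\mathbb E_t$ condition on the past and on $u_t$, and write $r=r_{u_t}$. Since $\Sigma_t\succeq\eta d\,\Sigma_G$ and $\sum_xq_t(x)s_t(x)\le d$,

$$s_t(x)\le1/\eta,\qquad \sum_xp_t(x)s_t(x)\le2d.$$

Fix $x$ and let $a=\pm\eta x^\top\Sigma_t^{-1}x_t$. The Cauchy–Schwarz inequality gives $|a|\le1$. By Assumption 1 and the inequality $e^z\le1+z+z^2$ for $z\le3/2$,

$$\mathbb E_t[e^{ay_t}\mid x_t]\le e^{ar(x_t)+a^2/2}\le1+ar(x_t)+3a^2.$$

Now $\mathbb E_t[ar(x_t)]=\pm\eta r(x)$ and $\mathbb E_t[a^2]=\eta^2s_t(x)$. Hence

$$\mathbb E_t\,e^{\pm\eta\hat r_t(x)}\le\exp\big(\pm\eta r(x)+3\eta^2s_t(x)\big).\tag{2}$$

We have $|\eta r(x)+7\eta^2s_t(x)|\le8\eta\le1$ and $\sum_xp_t(x)r(x)\le\bar r_t+2\eta d$. Eq. (2) therefore gives

$$\mathbb E_tZ_t\le1+\eta\sum_xp_t(x)r(x)+14\eta^2d+64\eta^2\le\exp(\eta\bar r_t+80\eta^2d).\tag{3}$$

For a specialist $j$, consider the following three sums over $t\in\mathcal T_j$, with all functions evaluated at $x_{j,t}$:

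$$\sum(\eta\hat r_t+4\eta^2s_t-\log Z_t),\qquad\sum(\eta r_{u_t}-\eta\hat r_t-3\eta^2s_t),\qquad\sum(\log Z_t-\eta\bar r_t-80\eta^2d).$$

The update preserves total weight, so the first sum is at most $\log(1/\pi_j)$. By Eqs. (2) and (3), the exponentials of the other two are supermartingales. Each therefore exceeds $\log(1/(\delta\pi_j))$ with probability at most $\delta\pi_j$. Take a union bound over $j$, add the three inequalities, and divide by $\eta$. □

### A.2 Proof of Lemma 2

Write $\eta=\eta_1$, and recall that $\eta^2dn\ge\ell$. For a user $i$ who finishes the warm-up, let $\bar s_i(x)$ be the average of $s_t(x)$ over it. For fixed $i$ and $x$, Eq. (2) and Markov's inequality show that each side of

$$r_i(x)-6\eta\bar s_i(x)-\eta d\ \le\ L_i(x)\ \le\ r_i(x)+\eta d\tag{4}$$

fails with probability at most $e^{-\ell}$. So Eq. (4) holds for all such users and all $x\in M$ with probability at least $1-1/T$. Assume this event, together with that of Lemma 1 for the first copy and $\delta=1/T$.

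Let $x_i^M$ be a best arm of $M$ for user $i$. Let $D$ be the set of users who finish the warm-up and have

$$\eta\bar s_i(x_i^M)>86\eta d+\Delta_i(M).$$

Lemma 1 holds for all specialists simultaneously. We may therefore apply it to the specialist that recommends $x_i^M$ for $i\in D$ and sleeps otherwise. In its awake rounds, $r_i(x_i^M)-\bar r_t\ge-\Delta_i(M)$. With Eq. (1), we obtain

$$86\eta dn|D|\le80\eta dn|D|+3(H+|D|\ell)/\eta.$$

Thus $6\ell|D|\le3H+3\ell|D|$, so $|D|\le H/\ell$.

For a user $i\notin D$ who finishes the warm-up, let $\hat x$ maximize $L_i$ on $M$. By Eq. (4),

$$r_i(\hat x)\ge L_i(x_i^M)-\eta d\ge r_i(x_i^M)-518\eta d-6\Delta_i(M).$$

Since $518\eta d<\gamma$, the claim follows. □

### A.3 Proof of Theorem 1

The expected regret equals $\mathbb E\sum_t(\max_xr_{u_t}(x)-\bar r_t)$. We work on the events of Lemma 2 and of Lemma 1 for both copies with $\delta=1/T$. Their complement contributes $\mathcal O(1)$.

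In the first copy, compare with the specialist that recommends $x_i^M$ to every user. Its gap is $\Delta_i(M)\le\omega_i$. There are at most $Nn\le2N\ell/(\eta_1^2d)$ warm-up rounds. The regret relative to this specialist is therefore at most

$$80\eta_1dNn+\frac{3(H+N\ell)}{\eta_1}\le\frac{3H+163N\ell}{\eta_1}=\mathcal O\Big(\frac{d(H+N\ell)}\gamma\Big).$$

In the second copy, compare with $(M,f)$, where $f$ selects $x_i^M$ for the exceptional users of Lemma 2 and is zero elsewhere. Its recommendation to user $i$ has gap at most $\omega_i$. By Eq. (1), $\log(T/\pi_{M,f})\le2H$, so the relative regret is at most $80\eta_2dT+6H/\eta_2$.

If $\eta_2=\sqrt{H/(dT)}$, this equals $86\sqrt{dHT}$. Otherwise $T<64dH$, and the total regret is at most $2T\le16\sqrt{dHT}$. □

### A.4 Proof of Corollary 1

**Part (i).** Let $\rho=1/(20T)$. Take a maximal $\rho$-separated subset $\mathcal X\subseteq\mathcal A$ in the norm whose unit ball is $\mathrm{conv}(\mathcal A\cup-\mathcal A)$. A volume comparison gives $|\mathcal X|\le(41T)^d$. By Assumption 2, rounding an arm to $\mathcal X$ changes its mean reward by at most $\rho$ for every user.

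Run `MENU` on $\mathcal X$, which adds at most $\rho T$ to the regret, and let $M$ be the rounded covering menu. Measure gaps within $\mathcal X$. The rounding of a user's optimal menu arm has gap at most $\rho$. Every other arm of $M$ has gap at least $\Gamma-2\rho$. Put $\gamma_0=\sqrt{d(H+N\ell)/T}\ge1/T$.

If $\Gamma\ge2\gamma_0$, choose $\gamma=\Gamma/2$. Then $\gamma+7\rho\le\Gamma-2\rho$, so $\omega_i\le\rho$. Moreover,

$$dH/\gamma\le\sqrt{dHT},\qquad Nd\ell/\gamma\le\min\{\sqrt{dNT\ell},\ 2Nd\ell/\Gamma\}.$$

If $\Gamma<2\gamma_0$, choose $\gamma=\min\{\gamma_0,2\}$. The regret is $\mathcal O(\gamma_0T)$, by Theorem 1 when $\gamma_0\le2$ and trivially otherwise. If $H\ge N\ell$, this is $\mathcal O(\sqrt{dHT})$. If $H<N\ell$, then $\gamma_0T\le\sqrt{2dNT\ell}$ and $\gamma_0T\le2\gamma_0^2T/\Gamma\le4Nd\ell/\Gamma$.

**Part (ii).** Let $\gamma_1=(H+N\ell)\sqrt{d/(HT)}$, and run `MENU` on $\mathcal A$ with $\gamma=\min\{\gamma_1,2\}$. If $\gamma_1\le\Gamma$, Theorem 1 gives $\mathcal O(\sqrt{dHT})$. Otherwise the regret is at most $\mathcal O(\sqrt{dHT})+\gamma_1T$, and

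$$\gamma_1T\le\gamma_1^2T/\Gamma=d(H+N\ell)^2/(H\Gamma).\qquad\square$$

### A.5 Proof of Theorem 4

Set $\eta=\gamma/(1100d)$ and $n=\lceil\ell'/(\eta^2d)\rceil$. For the first $n$ visits of user $i$, run a private copy of `Sleep` with rate $\eta$, one always-awake specialist per arm, and the uniform prior. Define $L_i$ as before, and let

$$S_i=\{x:L_i(x)\ge\max\nolimits_{x'}L_i(x')-500\eta d\}.$$

Pass all later visits to one shared copy with one specialist per arm, the uniform prior, and rate $\eta'=\min\{1/(8d),\sqrt{C\ell'/(dT)}\}$. There, arm $x$ is awake exactly when $x\in S_{u_t}$.

With probability $1-\mathcal O(1/T)$, three statements hold together:

- Lemma 1 holds for every private copy, with $\delta=1/(NT)$.
- Lemma 1 holds for the shared copy, with $\delta=1/T$.
- Eq. (4) holds for all users who finish the warm-up and all arms.

Let $x_i^\star$ be the optimal menu arm of user $i$. Lemma 1 bounds the warm-up regret of $i$ by $83\eta dn=\mathcal O(d\ell'/\gamma)$. Since $r_i(x_i^\star)\ge\bar r_t$, it also gives $\bar s_i(x_i^\star)\le83d$. Then Eq. (4) gives $L_i(x_i^\star)\ge r_i(x_i^\star)-499\eta d$. It follows that $x_i^\star\in S_i$ and that every arm in $S_i$ has gap at most $1000\eta d<\Gamma$.

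In each shared round, exactly one menu arm is therefore awake, and it is optimal. Summing Lemma 1 over the menu bounds the shared regret by $80\eta'dT+3C\ell'/\eta'$. As in Appendix A.3, this bound or the trivial bound $2T$ is $\mathcal O(\sqrt{dCT\ell'})$. In coordinates for the span of $\mathcal A$, forming $\Sigma_t$, inverting it and updating $K$ weights takes $\mathcal O(Kd^2)$ operations. □

## B Proofs of the Lower Bounds

### B.1 Two Auxiliary Lemmas

We draw the population from a prior. Suppose that, with probability at least $1/2$, it lies in $\mathcal P(C,\Gamma)$ and the regret is at least $B$. Since regret is nonnegative, some member of $\mathcal P(C,\Gamma)$ then has expected regret at least $B/2$.

A *frame* is a matrix with orthonormal columns.

**Lemma 3** (Incoherent frames). *Let $k\le m$ and $J\ge2$. There are $J$ frames in $\mathbb R^{m\times k}$ such that columns $v,v'$ of different frames satisfy $(v^\top v')^2\le6\log(Jk)/m$.*

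*Proof.* Draw the frames independently and uniformly. Independent uniform unit vectors satisfy $\mathbb P(|v^\top v'|>t)\le2e^{-mt^2/2}$. A union bound over at most $(Jk)^2/2$ pairs gives failure probability at most $1/(Jk)$. □

The next lemma allows the learner to adapt both within and across users.

**Lemma 4** (Matching moments hide a parameter). *Let $\phi_1,\dots,\phi_N$ be IID vectors with law $\nu$ or $\nu_0$, independent of the arrivals and of side information $\Omega$. Suppose that*

$$y_t=o_t+w_t^\top\phi_{u_t}+\epsilon_t,$$

*where $(o_t,w_t)$ is a function of $(\Omega,u_t,x_t)$ and the noise is IID standard Gaussian. Assume that $\nu$ and $\nu_0$ have equal moments up to an even order $p$. Let $E$ be an event, determined by $\Omega$ and the transcript, on which $\sum_{t:u_t=i}\|w_t\|^2\le\lambda$ for every $i$. Then, for any learner,*

$$|\mathbb P_\nu(E)-\mathbb P_{\nu_0}(E)|\le N\lambda^{p/2}\,\mathbb E_\nu\|\phi\|^p/\sqrt{p!}.$$

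*Proof.* Stop just before the first observation that would take a user's sum above $\lambda$. The event $E$ is determined by the stopped experiment. At the end, $W_i=\sum_{t:u_t=i}w_tw_t^\top\preceq\lambda I$. For each user, reveal one further observation

$$y_i'\sim\mathcal N\big((\lambda I-W_i)^{1/2}\phi_i,\ I\big).$$

Let $\mathbb Q$ be the law of all the data, including $\Omega$, when every $\phi_i$ is zero. Given $(\phi_i)$, the density of the data with respect to $\mathbb Q$ is

$$\prod_i\exp\big(S_i^\top\phi_i-\lambda\|\phi_i\|^2/2\big),\qquad S_i=\sum_{t:u_t=i}w_t(y_t-o_t)+(\lambda I-W_i)^{1/2}y_i'.$$

This density integrates to one for every $(\phi_i)$, so the $S_i$ are IID $\mathcal N(0,\lambda I)$ under $\mathbb Q$. The total variation distance between the two experiments is therefore that between $N$ independent copies of $\sqrt\lambda\,\phi+\mathcal N(0,I)$ under the two laws.

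Let $\varphi$ be the standard Gaussian density, and expand $\varphi(\cdot-a)$ in $a$ through degree $p-1$. The integral form of the remainder has $L^1$ norm at most

$$\frac{\|(a^\top\nabla)^p\varphi\|_1}{p!}=\frac{\|a\|^p\,\mathbb E|\mathrm{He}_p(\xi)|}{p!}\le\frac{\|a\|^p}{\sqrt{p!}},$$

where $\xi\sim\mathcal N(0,1)$ and $\mathrm{He}_p$ is the Hermite polynomial. Take $a=\sqrt\lambda\,\phi$. The polynomial terms have the same expectation under both laws. One copy thus has total variation distance at most $\lambda^{p/2}\mathbb E\|\phi\|^p/\sqrt{p!}$. Summing over the $N$ copies proves the claim. □

### B.2 Proof of Theorem 2

**Part (i).** Let $d'=\lfloor d/2\rfloor$ and $\beta=\frac14\sqrt{C/T}$. Lemma 3 gives unit vectors $z_1,\dots,z_C\in\mathbb R^{d-d'}$ whose pairwise inner products are at most $1/3$ in absolute value. The arms are the pairs $(z_j,\chi)$ with $\chi\in\{\pm1\}^{d'}$.

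Split the users into $C$ groups of size at most $2N/C$. Group $j$ has parameter $(z_j/2,\beta\chi_j)$, where the sign vectors $\chi_j$ are independent and uniform. Assumption 2 holds, and the arms $(z_j,\chi_j)$ form a covering menu with margin at least $1/3$.

Flipping one sign of one $\chi_j$ changes the law of the history by KL divergence at most $2\beta^2\cdot2T/C=1/4$. By Pinsker's inequality, each selected sign in each round is wrong with probability at least $1/4$. A wrong sign costs $2\beta$, so the expected regret is at least $d'\sqrt{CT}/8$.

**Part (ii): parameters.** Since $N\ge d\ge c\log N$, we may assume that $N$ is large. All $o(1)$ terms refer to $N\to\infty$ and are uniform in the other parameters. Let $\Lambda=\log N$, and let $p$ be the smallest even integer that is at least $\sqrt{\Lambda/\log\Lambda}$. Set

$$R=16\sqrt\Lambda,\qquad\lambda=N^{-4/p},\qquad\alpha=\frac1{5(p+1)^2(4R)^p},$$

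$$\gamma=\max\{\Gamma,\sqrt{Nd/T}\}\le\tfrac13,\qquad\sigma=2\gamma/R,\qquad n=\lfloor\lambda d/\gamma^2\rfloor.$$

Both $1/\lambda$ and $1/\alpha$ are $\exp(\mathcal O(\sqrt{\Lambda\log\Lambda}))$. The minimum in the theorem equals $Nd/\gamma$.

If $n<12\Lambda$, then $Nd/\gamma\le13N\Lambda/\lambda$, so a lower bound of $N/2$ suffices. Take arms $\pm e_1$ and independent uniform $\theta_i\in\{\pm e_1\}$. Each first visit costs $1$ in expectation, and the expected number of distinct visitors is at least $N/2$.

From now on, assume $n\ge12\Lambda$. We consider only the first $T_0=\lfloor Nn/2\rfloor\le T$ rounds. By a Chernoff bound, every user has at most $n$ visits with probability at least $1-Ne^{-n/6}\ge1-1/N$.

**A law with a distant atom.** Let $P_j$ be the Legendre polynomials, and define

$$Q(z)=\sum_{j=0}^p\big(j+\tfrac12\big)P_j(2R)P_j(z).$$

By orthogonality, $\int_{-1}^1hQ=h(2R)$ for every polynomial $h$ of degree at most $p$. We have $|P_j|\le1$ on $[-1,1]$ and $|P_j(x)|\le(2x)^j$ for $x\ge1$. Hence $\alpha|Q|\le1/10<\varphi(1)$ on $[-1,1]$. It follows that

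$$\nu(dz)=\big(\varphi(z)-\alpha Q(z)\mathbf 1\{|z|\le1\}\big)\,dz+\alpha\,\delta_{2R}(dz)$$

is a probability law with standard Gaussian moments up to order $p$.

**The populations.** Lemma 3 gives unit vectors $v_1,\dots,v_{N^3}\in\mathbb R^{d-1}$ whose squared inner products are at most $\mu=18\Lambda/(d-1)\le1/64$. The arms are the zero vector, which we call safe, and the vectors $(v_k,1)/\sqrt2$. Let $\theta_i=\sqrt2\,\sigma(g_i,-R)$, so that arm $k$ has mean reward $\sigma(v_k^\top g_i-R)$.

Under the reference law $\mathbb P_0$, the $g_i$ are independent standard Gaussian vectors. Under $\mathbb P_k$, independently across users,

$$g_i=\xi_iv_k+g_i^\perp,$$

where $\xi_i\sim\nu$ and $g_i^\perp$ is an independent standard Gaussian vector in $v_k^\perp$. Call user $i$ a *fan* if $\xi_i=2R$.

A standard Gaussian exceeds $R/4$ in absolute value with probability at most $2N^{-8}$. So with $\mathbb P_k$-probability $1-o(1)$, every non-fan has $|\xi_i|\le R/2$, and $|v_l^\top g_i^\perp|\le R/4$ for all $i$ and $l$. On this event, $|v_l^\top g_i|\le R/4+2R/8=R/2$ for all $l\ne k$. Consequently:

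- Arm $k$ has mean $2\gamma$ for fans.
- Every other pair of a user and a non-safe arm has mean in $[-3\gamma,-\gamma]$.

The safe arm and arm $k$ then form a covering menu with margin at least $\gamma$, so the population lies in $\mathcal P(2,\Gamma)$. Also $\alpha N\to\infty$. Applying Chernoff bounds first to the number of fans and then to the arrivals shows that fans arrive in at least $\alpha T_0/2$ rounds, with probability $1-o(1)$.

**The hidden arm is rarely played.** Let $E_k$ be the event that:

- every user has at most $n$ visits;
- arm $k$ is played at most $\mu n$ times for each user;
- arm $k$ is played at most $\alpha T_0/4$ times in total.

When the first condition holds, at most $N/\mu+4/\alpha=\mathcal O(N^2)$ of the $N^3$ indices violate the other two. Hence some $k$ has $\mathbb P_0(E_k)=1-o(1)$.

Apply Lemma 4 with $\Omega=(g_i^\perp)_i$ and $\phi_i=\xi_i$. Arm $l$ has $w=\sigma v_l^\top v_k$, and the safe arm has $w=0$. On $E_k$, every user satisfies

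$$\sum w_t^2\le2\mu n\sigma^2\le\frac{9d}{16(d-1)}\,\lambda\le\lambda.$$

Since $\mathbb E\xi^p=(p-1)!!\le\sqrt{p!}$, we obtain $|\mathbb P_k(E_k)-\mathbb P_0(E_k)|\le N\lambda^{p/2}=1/N$.

With $\mathbb P_k$-probability $1-o(1)$, the population therefore lies in $\mathcal P(2,\Gamma)$ and a fan receives an arm other than $k$ in at least $\alpha T_0/4$ rounds. Each such round costs at least $2\gamma$. The regret is thus at least

$$\frac{\gamma\alpha T_0}2\ge\frac{\alpha\lambda}{12}\cdot\frac{Nd}\gamma.\qquad\square$$

### B.3 Proof of Theorem 3

In Appendix B.2 the hidden arm must beat a Gaussian maximum, which makes fans rare when many moments are matched. Here the rewards are negative squares. An arm is then optimal when its Gaussian coordinates vanish, and a moment-matching law can place substantial mass at zero.

**Parameters.** Fix $L=\lceil3/\kappa\rceil$. Asymptotic notation refers to $d\to\infty$, and constants may depend on $L$. Set

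$$m=\lfloor\sqrt d\rfloor,\quad\Lambda=\lceil\log N\rceil,\quad p=2\Lambda,\quad C_0=p^{L+1},\quad K=N^3C_0,\quad\mu=\frac{6\log K}m,$$

$$n=\lceil2T/N\rceil,\qquad\tau=m^{-3/L},\qquad\lambda=(2e\Lambda^2C_0)^{-2},\qquad\sigma^2=\frac\lambda{6\Lambda^2C_0\mu n}.$$

Take $a_2=L+2$, so that $C_0\le\min\{C,N\}$ for large $d$. Since $\Lambda\le2d^{a_1}$, a sufficiently small $a_1$ ensures, for large $d$, that

$$C_0\le m,\qquad\Lambda C_0\sqrt\mu\le\sqrt\tau/4,\qquad\sigma\ge d^{-\kappa/4}\sqrt{m/n}.\tag{5}$$

Take $N^3$ frames $F_j\in\mathbb R^{m\times C_0}$ from Lemma 3. Each column $v$ defines an arm $vv^\top\in\mathbb R^{m^2}\subseteq\mathbb R^d$, which we also call $v$. User $i$ has parameter $-\sigma G_iG_i^\top$ with $G_i\in\mathbb R^{m\times L}$, so

$$r_i(v)=-\sigma\|G_i^\top v\|^2.$$

Under $\mathbb P_0$, all entries of all $G_i$ are independent standard Gaussians. An arm is *heavy* for a user once it has been played for that user more than $\mu n$ times. Within $n$ visits, a user has at most $1/\mu\le m$ heavy arms.

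**Information about a frame.** Let $F$ be either some $F_j$ or a single arm, viewed as a one-column frame. For a user $i$ and an arm $v$, write

$$Z=F^\top G_i,\qquad G_i^\perp=G_i-FZ,\qquad\rho=F^\top v,\qquad b=(G_i^\perp)^\top v.$$

Under $\mathbb P_0$, the matrices $Z$ and $G_i^\perp$ are independent. Since $G_i^\top v=b+Z^\top\rho$,

$$r_i(v)=-\sigma\|b\|^2+\langle w,\phi(Z)\rangle,\qquad\phi(Z)=(Z,ZZ^\top),\qquad w=-\sigma(2\rho b^\top,\rho\rho^\top).$$

Call $(i,F)$ *tame* if $\|b\|\le\Lambda$ for every arm. This property depends only on $G_i^\perp$.

For a column of $F$, we have $b=0$ and $\|w\|^2=\sigma^2$. For any other arm, $\|\rho\|^2\le C_0\mu$, so tameness gives $\|w\|^2\le5\Lambda^2C_0\mu\sigma^2$. Hence, for a tame pair, over at most $n$ visits in which no column of $F$ becomes heavy,

$$\sum\|w_t\|^2\le(5\Lambda^2+1)C_0\mu n\sigma^2\le\lambda.\tag{6}$$

Let $\mathcal G$ be the event that all pairs $(i,F)$ are tame, that $\|G_i^\top v\|\le\Lambda$ for all $i$ and $v$, and that every user has at most $n$ visits. The first two conditions involve $N^{\mathcal O(1)}$ Gaussian vectors in $\mathbb R^L$, each violating its bound with probability at most $2^{L/2}e^{-\Lambda^2/4}$. The third fails with probability at most $Ne^{-d/3}$. Thus $\mathbb P_0(\mathcal G)=1-o(1)$.

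**Good arms are hard to find under $\mathbb P_0$.** Call $v$ *good* for $i$ if $\|G_i^\top v\|^2\le\tau$. Fix $i$ and $v$, take $F=v$, and write $z=G_i^\top v$. Define two kinds of events:

- $A_{i,v}^t$: the pair $(i,v)$ is tame, round $t$ is one of the first $n$ visits of $i$, and the learner selects $v$, which is not yet heavy for $i$.
- $A_{i,v}^\star$: for some $t$, the event $A_{i,v}^t$ occurs and this selection makes $v$ heavy.

Let $A$ be any of these events. On $A$, Eq. (6) holds for the observations that precede the selection in question.

For $z,z'$ in the unit ball, $\|\phi(z)-\phi(z')\|^2\le5$. Condition on $G_i^\perp$ and on the other users' parameters. Under $z$, the log-likelihood ratio of $z$ against $z'$ up to that selection is $\sum_s(h_s\epsilon_s+h_s^2/2)$. Here $h_s$ is predictable, and $\sum_sh_s^2\le5\lambda\le1$ on $A$.

By the exponential martingale inequality, $A$ occurs with this sum above $1$ with probability at most $e^{-1/(40\lambda)}\le1/(NK)$. Therefore

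$$\mathbb P_0(A\mid z)\le e\,\mathbb P_0(A\mid z')+\frac1{NK}.$$

Average $z'$ over the unit ball, whose Gaussian mass depends only on $L$. Then integrate $z$ over the ball of radius $\sqrt\tau$, whose Gaussian mass is at most $\tau^{L/2}=m^{-3/2}$. This gives

$$\mathbb P_0(A,\ v\text{ is good for }i)\le\mathcal O(m^{-3/2})\Big(\mathbb P_0(A)+\frac1{NK}\Big).$$

On $\mathcal G$, every play is either counted by some $A_{i,v}^t$ or is one of at most $n$ plays of a pair for which $A_{i,v}^\star$ occurs. Moreover,

$$\sum_{t,i,v}\mathbb P_0(A_{i,v}^t)\le T,\qquad\sum_{i,v}\mathbb P_0(A_{i,v}^\star)\le Nm.$$

The expected number of good plays on $\mathcal G$ is thus $\mathcal O\big(m^{-3/2}(T+nNm)\big)=o(T)$. By Markov's inequality, with probability $1-o(1)$ the event $\mathcal G$ holds and at most $T/4$ plays are good.

**Choosing the hidden menu.** Use the decomposition with $F=F_j$. Let $E_j$ be the event that:

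- every user has at most $n$ visits, and every pair $(i,F_j)$ is tame;
- no column of $F_j$ is heavy for any user;
- in at least $T/2$ rounds, the played arm is not a column of $F_j$ and has $\|b\|\ge\sqrt\tau/2$.

This event is determined by $(G_i^\perp)_i$ and the transcript.

Suppose that $\mathcal G$ holds and at most $T/4$ plays are good. At most $Nm$ frames contain a heavy arm, and at most four frames are played more than $T/4$ times. Consider any other frame. Each row of $Z$ has norm at most $\Lambda$, so for every arm outside the frame, Eq. (5) gives

$$\|Z^\top\rho\|\le\Lambda C_0\sqrt\mu\le\sqrt\tau/4.\tag{7}$$

At least $T/2$ plays are neither good nor in the frame, and Eq. (7) gives $\|b\|\ge\sqrt\tau/2$ for each of them. So $E_j$ holds for this frame. Since $Nm+4=o(N^3)$, some $j$ satisfies $\mathbb P_0(E_j)=1-o(1)$. Fix such a $j$.

**Planting the menu.** The Gauss–Hermite quadrature law with $p+1$ nodes has three standard properties. It has standard Gaussian moments up to order $2p+1$. Its support lies in $[-2\sqrt p,2\sqrt p]$. Since $p$ is even, it has an atom at zero, of mass

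$$\Big(\sum_{k=0}^{p/2}\binom{2k}k4^{-k}\Big)^{-1}\ge\frac1p.$$

Define $\mathbb P_j$ by drawing the entries of each $Z=F_j^\top G_i$ independently from this law, leaving the law of $G_i^\perp$ unchanged.

The moments of $\phi(Z)$ up to order $p$ are expectations of polynomials of degree at most $2p$ in $Z$, so they agree under $\mathbb P_j$ and $\mathbb P_0$. Under $\mathbb P_j$, each row of $Z$ has norm at most $2\sqrt{pL}\le\Lambda$. Hence Eq. (7) still holds, and $\|\phi(Z)\|\le2\Lambda^2C_0$. By Eq. (6) and Lemma 4,

$$|\mathbb P_j(E_j)-\mathbb P_0(E_j)|\le N\big(2\Lambda^2C_0\sqrt\lambda\big)^p=Ne^{-p}\le1/N.$$

Under $\mathbb P_j$, a user's matrix $Z$ has no zero row with probability at most $(1-p^{-L})^{C_0}\le e^{-p}\le N^{-2}$. With probability $1-o(1)$, every user therefore has a column of $F_j$ with mean reward zero. All mean rewards are nonpositive, so the columns of $F_j$ form a covering menu.

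On $E_j$, we also have $|r_i(v)|\le4\sigma\Lambda^2\le4\Lambda^2\sqrt\lambda\le1$, where we used $\mu n\ge1$. With $\mathbb P_j$-probability $1-o(1)$, the event $E_j$ thus holds and the population lies in $\mathcal P(C,0)$.

In that case, Eq. (7) shows that the played arm has $\|G_i^\top v\|\ge\sqrt\tau/4$ in at least $T/2$ rounds. The regret is then at least $\sigma\tau T/32$. Using Eq. (5), $n\le3T/N$ and $\tau\ge d^{-\kappa/2}$, we conclude that for large $d$,

$$\mathcal R^\star\ge\frac{\sigma\tau T}{64}\ge\frac{d^{-3\kappa/4}\sqrt m}{64\sqrt3}\sqrt{NT}\ge d^{1/4-\kappa}\sqrt{NT}.\qquad\square$$
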